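\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}[Th]{Definition}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Relations between forward and backward operators]{Relations between forward and backward solution operators in Hamilton-Jacobi equations}
\author{Claude}
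\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_t$ and $B_t$ be the forward and backward solution operators for a Hamiltonian $H(p)$ that is convex, globally Lipschitz, and not the sum of a linear function and a function of one linear form. We prove that every identity between finite compositions of these operators follows from the semigroup laws and the reconstruction rules $B_tF_tB_t=B_t$, $F_tB_tF_t=F_t$. When $H$ is the support function of a planar convex body, we also consider inequalities between compositions with the same net time. They all follow from monotonicity, the semigroup laws and $B_tF_t\leq I\leq F_tB_t$ if and only if the body is a triangle or a quadrilateral.

\medskip
\noindent\textbf{Keywords.} Hamilton-Jacobi equations, backward viscosity solutions, reconstruction of initial data, Mayer problem, dilation and erosion, hysteresis.

\medskip
\noindent\textbf{Mathematics Subject Classification.} 35F21, 49L25, 49N45, 52A10, 20M05.
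\end{abstract}

\maketitle

\section{Introduction}

\noindent Consider the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\nabla_t u+H(x,\nabla_x u)=0\quad\text{in}\quad(0,T)\times\R^n,
\end{equation}
where, for some $M\geq0$ and all $x,y,p,q\in\R^n$,
\begin{equation}\label{A}\tag{A}
\left\{\begin{array}{l}
H(x,\cdot)\ \text{is convex},\\
|H(x,p)-H(x,q)|\leq M(1+|x|)\,|p-q|,\\
|H(x,p)-H(y,p)|\leq M(1+|p|)\,|x-y|.
\end{array}\right.
\end{equation}
A \emph{forward solution} of \eqref{HJ} is a continuous viscosity solution. A function $w$ is a \emph{backward solution} if $-w(T-t,x)$ is a forward solution for the Hamiltonian $H(x,-p)$. A solution of both kinds is \emph{bilateral}. For $g\in C(\R^n,\R)$, let $F_Tg$ be the terminal value of the forward solution with initial value $g$, and let $B_Tg$ be the initial value of the backward solution with terminal value $g$. These operators are monotonic, and for $s,t\geq0$ they satisfy
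\begin{gather}
F_0=B_0=I,\qquad F_sF_t=F_{s+t},\qquad B_sB_t=B_{s+t},\label{semi}\\
B_tF_t\leq I\leq F_tB_t.\label{gal}
\end{gather}
Monotonicity and \eqref{gal} imply
\begin{equation}\label{rec}
B_tF_tB_t=B_t,\qquad F_tB_tF_t=F_t.
\end{equation}

Misztela and Plaskacz \cite{MP} call $g_0$ \emph{reconstructible in time} $T$ if $B_TF_Tg_0=g_0$. They derive \eqref{rec} in an abstract setting and conclude that the reconstructible functions form the range of $B_T$. They then ask whether the forward solution starting from such a function is bilateral, that is, whether
\begin{equation}\label{uw}
B_{T-t}F_TB_T=F_tB_T\quad\text{for}\quad0<t<T.
\end{equation}
There are infinitely many identities of this sort. Even if \eqref{uw} fails, the intermediate states might be recovered after several forward and backward passes. In this paper we ask whether the equation satisfies \emph{any} relation that the abstract setting does not already give.

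\begin{Def}\label{def}
A \emph{schedule} is a sequence of real numbers $\xi=(t_0,\dots,t_k)$, $k\geq0$. Its $i$-th \emph{step} $(t_{i-1},t_i)$ has length $a_i=|t_i-t_{i-1}|$. We put $S_{(s,t)}=F_{t-s}$ if $s\leq t$, $S_{(s,t)}=B_{s-t}$ if $s\geq t$, and
$$S_\xi=S_{(t_{k-1},t_k)}\cdots S_{(t_0,t_1)},\qquad S_{(t_0)}=I.$$
The schedule is \emph{reduced} if all $a_i$ are positive, forward and backward steps alternate, and there is no $1<i<k$ with $a_i\leq\min\{a_{i-1},a_{i+1}\}$.

An identity $S_\xi=S_\zeta$ or an inequality $S_\xi\leq S_\zeta$ is \emph{formal} if it holds for all families $F_t,B_t$ of monotonic self-maps of a partially ordered set that satisfy \eqref{semi} and \eqref{gal}.
\end{Def}

The rules \eqref{semi} and \eqref{rec} turn every schedule into a reduced one (see Section \ref{s-abs}). So the problem is whether two reduced schedules can define the same operator. The answer depends on the \emph{velocity set}
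$$K(x)=\overline{\{v\mid L(x,v)<\infty\}},\qquad L(x,v)=\sup_{p}\,\{\langle v,p\rangle-H(x,p)\}.$$
This set is nonempty, convex and compact. We have $\dim K(x)\leq1$ exactly when $H(x,\cdot)$ is the sum of a linear function and a function of one linear form.

\begin{Ex}\label{ex1}
Let $H=H(p)$ satisfy \eqref{A}. If $n=1$, then \eqref{uw} is known to hold (see Proposition \ref{oned}). It therefore holds whenever $\dim K\leq1$, since up to translations the operators then act separately on parallel lines. The two sides of \eqref{uw} correspond to the different reduced schedules $(T,0,T,t)$ and $(T,0,t)$. The same cancellation occurs in every dimension for $H(p)=|p|^2/2$, which violates \eqref{A}; see \cite[Sect.~3]{GGLS}.
\end{Ex}

Our main result says that under \eqref{A} all such coincidences disappear as soon as the velocity set has dimension two, at least on small time scales.

\begin{Th}\label{main}
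Assume that $H$ satisfies \eqref{A} and $\dim K(x_0)\geq2$ for some $x_0$. Let $\xi\neq\zeta$ be reduced schedules with the same first entry. Then for every sufficiently small $\tau>0$ there is a bounded Lipschitz function $g$ such that
$$S_{\tau\xi}\,g\neq S_{\tau\zeta}\,g.$$
If $H$ does not depend on $x$, this holds for every $\tau>0$. In that case every identity between finite compositions of the operators $F_t$, $B_t$ follows from \eqref{semi} and \eqref{rec}.
\end{Th}

In particular, each schedule has a unique reduced form. Moreover, all Hamiltonians $H(p)$ satisfying \eqref{A} with $\dim K\geq2$ generate the same monoid of operators up to isomorphism. For the reconstruction problem we obtain the following.

\begin{Cor}\label{cor}
Assume that $H=H(p)$ satisfies \eqref{A} and $\dim K\geq2$. Let $\xi$ be any schedule and let $T>0$.
\begin{enumerate}
\item[\textbf{(a)}] The function $S_\xi g$ is reconstructible in time $T$ for every $g$ if and only if the reduced form of $\xi$ ends with a backward step of length at least $T$.
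\item[\textbf{(b)}] For some bounded Lipschitz $g$, the forward solution with initial value $S_\xi g$ is not bilateral on $[0,T]\times\R^n$.
\end{enumerate}
\end{Cor}

Thus, for these Hamiltonians, no fixed sequence of forward and backward passes makes the evolution reversible for all data, even for a short time. This applies to smooth strictly convex Hamiltonians such as $\sqrt{1+|p|^2}$, $n\geq2$, in contrast with the Lasry-Lions regularization \cite{LL} for $|p|^2/2$.

When $H$ depends on $x$, the restriction to small $\tau$ cannot be dropped.

\begin{Ex}
Let $n=3$ and $H(x,p)=p_1+\chi(x_1)(|p_2|+|p_3|)$, where $\chi\geq0$ is a nonzero Lipschitz function supported in $[0,1]$. Then \eqref{A} holds, and $\dim K(x)=2$ where $\chi(x_1)>0$. Let $\Phi'=\chi$. The coordinate $x_1$ moves with unit speed. Hence $(S_\xi g)(c+t_k,\cdot)$ is obtained from $g(c+t_0,\cdot)$ by applying the schedule $(\Phi(c+t_0),\dots,\Phi(c+t_k))$ for the Hamiltonian $|p_2|+|p_3|$.

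Take the reduced schedules $\xi=(0,6,1,5)$, $\zeta=(0,6,2,5)$ and $\tau\geq1$. For each $c$, the function $\Phi(c+\cdot)$ is constant on $[\tau,2\tau]$ or on $[5\tau,6\tau]$. In the first case $\tau\xi$ and $\tau\zeta$ are transformed into the same schedule. In the second case the transformed schedules give the same operator by Lemma \ref{mono}(b). So $S_{\tau\xi}=S_{\tau\zeta}$.
\end{Ex}

For inequalities the shape of the velocity set matters, and not only its dimension. A \emph{convex body} is a compact convex set with nonempty interior, and $\sigma_K(p)=\max_{v\in K}\langle v,p\rangle$.

\begin{Th}\label{ineq}
Let $n=2$ and $H=\sigma_K$, where $K\subset\R^2$ is a convex body.
\begin{enumerate}
\item[\textbf{(a)}] If $K$ is a triangle or a quadrilateral, then every valid inequality $S_\xi\leq S_\zeta$ between schedules with the same first entry and the same last entry is formal.
\item[\textbf{(b)}] For every other $K$ and all sufficiently large $R$ we have
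\begin{equation}\label{extra}
B_1F_3B_{R+2}F_R\;\leq\;F_1B_3F_{R+2}B_R.
\end{equation}
This inequality is not formal for any $R>0$.
\end{enumerate}
\end{Th}

Forward-backward passes were studied in connection with regularity by Barron, Cannarsa, Jensen and Sinestrari \cite{BCJS}, and in connection with reachability in \cite{EZ,CCH}. The work closest to ours is that of Gassiat, Gess, Lions and Souganidis \cite{GGLS} on equations driven by a continuous signal. Our schedules correspond to their piecewise linear signals. They prove that for a convex Hamiltonian the signal may be replaced by its \emph{skeleton}, which corresponds to our reduced schedule. For $n=1$ and $H=H(p)$ they obtain a further reduction, building on Hoel, Karlsen, Risebro and Storr{\o}sten \cite{HKRS}. They also observe that $B_1F_2B_4\neq F_1B_4$ for $H(p)=|p|$ in the plane \cite[Sect.~3]{GGLS}. Hence it is already known that \eqref{uw} can fail. Theorem \ref{main} extends this to all pairs of reduced schedules and all convex Lipschitz $H(p)$ with $\dim K\geq2$. For these Hamiltonians and piecewise linear signals, it is the converse of the skeleton theorem. We do not treat general continuous signals.

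In Section \ref{s-prel} we prepare the passage to dilations and erosions of planar sets. Section \ref{s-abs} deals with formal relations. Theorem \ref{main} and Corollary \ref{cor} are proved in Section \ref{s-main}. The main difficulty is to produce an irreversible event of prescribed size after an arbitrary sequence of earlier passes. We use one construction for triangles and quadrilaterals and another for all remaining bodies. Theorem \ref{ineq} is proved in Section \ref{s-ineq}.

\section{Some preliminaries on solution operators and Mayer problems}\label{s-prel}

\noindent We rely on the following facts; see \cite[Thms.~2.1, 2.2 and Sect.~4]{MP} and \cite{BCD}.

\begin{Th}\label{known}
Assume \eqref{A}. If $u$ and $\tilde u$ are a continuous viscosity subsolution and supersolution of \eqref{HJ} and $u(0,\cdot)\leq\tilde u(0,\cdot)$, then $u\leq\tilde u$. The operators $F_t,B_t$ are well defined on $C(\R^n,\R)$, are monotonic, and satisfy \eqref{semi}--\eqref{rec}. Moreover,
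\begin{align*}
F_tg(y)&=\min_{x(t)=y}\Big\{g(x(0))+\int_0^tL(x,\dot x)\,ds\Big\},\\
B_tg(y)&=\max_{x(0)=y}\Big\{g(x(t))-\int_0^tL(x,\dot x)\,ds\Big\},
\end{align*}
where $x(\cdot)$ ranges over absolutely continuous curves.
\end{Th}

Let $K$ be a nonempty compact convex set. The Hamiltonian $\sigma_K$ corresponds to a Mayer problem, and we mark its operators with a superscript:
$$F^K_tg(y)=\min_{y-tK}g,\qquad B^K_tg(y)=\max_{y+tK}g.$$
For every linear map $\Pi:\R^n\to\R^2$ these formulas give
\begin{equation}\label{sym}
S^K_\xi(g\circ\Pi)=(S^{\Pi K}_\xi g)\circ\Pi,\qquad -S^K_\xi(-g)=S^{-K}_{-\xi}\,g.
\end{equation}
On sublevel sets, $F^K_t$ and $B^K_t$ act as the dilation and the erosion of mathematical morphology (see \cite{He}):
$$D_tA=A+tK,\qquad E_tA=\{x\mid x+tK\subset A\}=(A^c-tK)^c.$$
Here $+$ and $-$ are taken elementwise and $A^c$ is the complement of $A$. Both operations preserve closed sets. Let $\cS_\xi$ be defined like $S_\xi$, with $D_t,E_t$ in place of $F_t,B_t$. Then $\{S^K_\xi g\leq c\}=\cS_\xi\{g\leq c\}$, and therefore
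\begin{equation}\label{sets}
S^K_\xi\leq S^K_\zeta\quad\Longleftrightarrow\quad\cS_\zeta A\subset\cS_\xi A\ \text{ for every closed }A.
\end{equation}
If the inclusion fails for $A$, then the inequality fails for $g=\min\{1,\dist(\cdot,A)\}$.

We shall use barriers. Suppose that sets $U(t)$, $V(t)$ are given for $t$ in an interval $J$ and satisfy
\begin{equation}\label{fam}
U(t)=U(s)+(t-s)K,\qquad V(s)=V(t)-(t-s)K\qquad\text{for }s\leq t.
\end{equation}
Let $\xi=(t_0,\dots,t_k)$ have its entries in $J$. Checking one step at a time, we get
\begin{equation}\label{bar}
\begin{aligned}
U(t_0)\subset A\ &\Longrightarrow\ U(t_k)\subset\cS_\xi A,\\
V(t_0)\cap A=\emptyset\ &\Longrightarrow\ V(t_k)\cap\cS_\xi A=\emptyset.
\end{aligned}
\end{equation}

A general equation becomes a Mayer problem under a blow-up.

\begin{Prop}\label{blow}
Assume \eqref{A}, fix $x_0$, and let $K=K(x_0)$. For a $1$-Lipschitz function $g$ put $g_\tau(x)=g((x-x_0)/\tau)$. Then for every schedule $\xi$ and every $x$,
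$$\lim_{\tau\to0+}(S_{\tau\xi}\,g_\tau)(x_0+\tau x)=S^K_\xi g(x).$$
\end{Prop}

\begin{proof}
By a change of variables, the expression under the limit equals $S^\tau_\xi g(x)$, where the superscript refers to $H_\tau(x,p)=\tau H(x_0+\tau x,p/\tau)$. For $\tau\leq1$ this Hamiltonian satisfies \eqref{A} with the constant $M'=M(1+|x_0|)$. The convex functions $H_\tau(0,\cdot)$ converge pointwise, hence locally uniformly, to the recession function of $H(x_0,\cdot)$. This function is $\sigma_K$ \cite[Thm.~13.3]{R}. Also $|H_\tau(x,p)-H_\tau(0,p)|\leq\tau M(\tau+|p|)|x|$. Put $\Theta(x)=1+\sqrt{1+|x|^2}$, so that $\Theta\geq1+|x|$ and $|\nabla\Theta|\leq1$. Then
$$|H_\tau(x,p)-\sigma_K(p)|\leq\omega(\tau)\Theta(x)\quad\text{for }|p|\leq1,\qquad\text{where }\omega(\tau)\to0.$$

Let $f$ be $1$-Lipschitz, $\delta\geq\omega(\tau)$ and $c=1+M'$. The functions $F^K_tf$ are $1$-Lipschitz, and for $|p|\leq1$ we have
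$$|H_\tau(x,p\pm\delta e^{ct}\nabla\Theta)-\sigma_K(p)|\leq c\,\delta e^{ct}\Theta.$$
Hence $F^K_tf+\delta e^{ct}\Theta$ is a supersolution for $H_\tau$, and $F^K_tf-\delta e^{ct}\Theta$ is a subsolution. By comparison, for continuous $\tilde f$,
$$|\tilde f-f|\leq\delta\Theta\quad\Longrightarrow\quad|F^\tau_t\tilde f-F^K_tf|\leq\delta e^{ct}\Theta.$$
Applying this to $H_\tau(x,-p)$ gives the same estimate for the backward operators. By induction on the steps, $|S^\tau_\xi g-S^K_\xi g|\leq\omega(\tau)e^{c(a_1+\dots+a_k)}\Theta$.
\end{proof}

The next result is known; see \cite[Prop.~3.2]{GGLS} and \cite{HKRS}, and compare \cite[Thm.~5.4]{MP}. We include a proof because we use it for unbounded data.

\begin{Prop}\label{oned}
If $n=1$ and $H=H(p)$ satisfies \eqref{A}, then \eqref{uw} holds.
\end{Prop}

\begin{proof}
By Jensen's inequality, straight lines suffice in Theorem \ref{known}. The domain of $L$ is bounded, so adding $\delta v^2$ to $L$ changes both sides of \eqref{uw} by $O(\delta)$. We may thus assume that $L$ is strictly convex on its domain.

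Let $g_0=B_Tg$ and $g_T=F_Tg_0$, so that $g_0=B_Tg_T$. We have $g_T(y)-g_0(x)\leq TL((y-x)/T)$ for all $x,y$. The set $\Gamma$ of pairs $(x,y)$ giving equality is closed and projects onto both axes, and $y-x$ is bounded on it. It contains no two pairs with $x<x'$ and $y>y'$, since strict convexity would then violate the inequality at $(x,y')$ or at $(x',y)$.

The set $\Sigma=\{x+\frac tT(y-x)\mid(x,y)\in\Gamma\}$ is closed and unbounded in both directions. Two distinct points of $\Sigma$ come from pairs that are ordered coordinatewise and differ in some coordinate. A pair of $\Gamma$ with a strictly intermediate value of that coordinate gives a point of $\Sigma$ strictly between them. So $\Sigma=\R$. If $z\in\Sigma$ comes from $(x,y)$ and $v=(y-x)/T$, then
$$F_tg_0(z)\leq g_0(x)+tL(v)=g_T(y)-(T-t)L(v)\leq B_{T-t}g_T(z).$$
The opposite inequality follows from \eqref{semi} and \eqref{gal}.
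\end{proof}

\section{Abstract setting}\label{s-abs}

\noindent In this section $F_t,B_t$ are monotonic self-maps of a partially ordered set satisfying \eqref{semi} and \eqref{gal}, and hence \eqref{rec}. The reduction below and Lemma \ref{mono} are versions of results in \cite[Sect.~2]{GGLS}.

The following moves shorten a schedule without changing its operator.
\begin{itemize}
\item Delete an entry that lies between its two neighbours (equality is allowed), or replace the schedule $(t,t)$ by $(t)$.
\item If the steps $i-1$, $i$, $i+1$ alternate and $a_i\leq\min\{a_{i-1},a_{i+1}\}$, delete $t_{i-1}$ and $t_i$.
\end{itemize}
The first move uses \eqref{semi}. The second uses $F_cB_bF_a=F_{c-b}(F_bB_bF_b)F_{a-b}=F_{a-b+c}$ for $b\leq a,c$, and the same formula with $F$ and $B$ exchanged. After finitely many moves the schedule is reduced. The moves keep the first and last entries. If the last step has positive length, they keep its direction and do not shorten it.

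In a reduced schedule, $a_{i+1}\leq a_i$ implies $a_{i+2}<a_{i+1}$ whenever $i+2\leq k$. So, if $k\geq1$, there is $1\leq j\leq k$ such that
\begin{equation}\label{unim}
a_1<\dots<a_j\geq a_{j+1}>\dots>a_k.
\end{equation}
In particular,
\begin{equation}\label{nest}
a_{i+1}\leq a_i\quad\Longrightarrow\quad t_{i+2},\dots,t_k\ \text{ lie strictly between $t_i$ and $t_{i+1}$}.
\end{equation}

\begin{Lem}\label{mono}
\textbf{\textup{(a)}} If $s_0=t_0$, $s_k=t_k$ and $s_i\geq t_i$ for all $i$, then $S_{(s_0,\dots,s_k)}\leq S_{(t_0,\dots,t_k)}$.

\noindent\textbf{\textup{(b)}} If all $t_i$ lie between $t_0$ and $t_k$, then $S_{(t_0,\dots,t_k)}=S_{(t_0,t_k)}$.
\end{Lem}

\begin{proof}
For (a) it suffices to show that $S_{(r,s,t)}$ is nonincreasing in $s$. It is constant for $s$ between $r$ and $t$. Raising $s\geq\max\{r,t\}$ by $\delta$ inserts a factor $B_\delta F_\delta\leq I$. Lowering $s\leq\min\{r,t\}$ by $\delta$ inserts a factor $F_\delta B_\delta\geq I$. For (b), compare the schedule with $(t_0,\dots,t_0,t_k)$ and $(t_0,t_k,\dots,t_k)$.
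\end{proof}

Next we list the possible obstructions to a formal inequality. The underlying fact about monotone paths in a grid is folklore; a similar greedy argument is used for the Fr\'echet distance in \cite{BK}.

\begin{Prop}\label{obs}
Let $\xi=(s_0,\dots,s_k)$ and $\zeta=(t_0,\dots,t_l)$ with $s_0=t_0$ and $s_k=t_l$. If the inequality $S_\xi\leq S_\zeta$ is not formal, then one of the following holds:
\begin{enumerate}
\item[\textup{(O1)}] $\max_jt_j>\max_is_i$, or $\min_is_i<\min_jt_j$;
\item[\textup{(O2)}] $s_i<\min\{t_0,\dots,t_j\}$ and $t_j>\max\{s_0,\dots,s_i\}$ for some $i,j$;
\item[\textup{(O3)}] $s_i<\min\{t_j,\dots,t_l\}$ and $t_j>\max\{s_i,\dots,s_k\}$ for some $i,j$.
\end{enumerate}
\end{Prop}

\begin{proof}
Suppose that none of them holds. Call $(i,j)$ allowed if $s_i\geq t_j$. It is enough to go from $(0,0)$ to $(k,l)$ through allowed pairs, raising one index by one at each move. Indeed, such a path shows how to repeat entries of $\xi$ and $\zeta$ so that Lemma \ref{mono}(a) applies.

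Let $s_{i^*}=\max_is_i$ and $t_{j^*}=\min_jt_j$. As (O1) fails, all pairs $(i^*,j)$ and $(i,j^*)$ are allowed. Consider the pairs $(i,j)$ reachable from $(0,0)$ such that
$$i\leq i^*,\quad j\leq j^*,\quad s_i=\max\{s_0,\dots,s_i\},\quad t_j=\min\{t_0,\dots,t_j\},$$
and take one with the largest $i+j$. Suppose that $i<i^*$ and $j<j^*$. Let $i'\leq i^*$ be the first index after $i$ with $s_{i'}\geq s_i$. The pair $(i',j)$ is allowed but, by maximality, not reachable. So $s_{i''}<t_j$ for some $i<i''<i'$, and $\max\{s_0,\dots,s_{i''}\}=s_i$. In the same way we find $j''>j$ with $t_{j''}>s_i$ and $\min\{t_0,\dots,t_{j''}\}=t_j$. Then $i'',j''$ satisfy (O2), a contradiction.

Hence $i=i^*$ or $j=j^*$, and $(i^*,j^*)$ is reachable from $(0,0)$. The same argument for the reversed sequences, with (O3) in place of (O2), joins $(i^*,j^*)$ to $(k,l)$.
\end{proof}

\section{Proof of the main result}\label{s-main}

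\noindent In Subsections \ref{ss-str}--\ref{ss-five}, $K$ is a convex body in $\R^2$. We construct closed sets that distinguish between schedules. The constructions are combined in Subsection \ref{ss-end}.

\subsection{Half-planes and stripes}\label{ss-str}
Choose $\nu$ with $\sigma_K(\nu)\neq0$. The operator $\cS_\xi$ maps the half-plane $\{\langle\nu,x\rangle\leq0\}$ to $\{\langle\nu,x\rangle\leq(t_k-t_0)\sigma_K(\nu)\}$. Thus $\cS_\xi$ determines $t_k-t_0$. As in \cite[Sect.~3]{GGLS}, more information comes from the fact that a stripe or a gap that has vanished does not return.

\begin{Lem}\label{stripes}
Let $\alpha<t_0<\beta$. There is a closed set $A$ with the following property. Let $\xi$ start at $t_0$ and have no entry equal to $\alpha$ or $\beta$. If all entries of $\xi$ lie in $(\alpha,\beta)$, then $\cS_\xi A$ is neither $\emptyset$ nor $\R^2$. Otherwise $\cS_\xi A=\emptyset$ if the first entry outside $(\alpha,\beta)$ is below $\alpha$, and $\cS_\xi A=\R^2$ if it is above $\beta$.
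\end{Lem}

\begin{proof}
Put $m=\sigma_K(\nu)+\sigma_K(-\nu)>0$ and
$$A=\{x\mid\langle\nu,x\rangle\in[0,(t_0-\alpha)m]+(\beta-\alpha)m\,\mathbb{Z}\}.$$
While the entries stay in $(\alpha,\beta)$, the set obtained at an entry $t$ is a family of stripes with width $(t-\alpha)m$ and period $(\beta-\alpha)m$. A step ending below $\alpha$ removes the stripes, and a step ending above $\beta$ fills the gaps. The sets $\emptyset$ and $\R^2$ are fixed by $D_t$ and $E_t$.
\end{proof}

\subsection{A relay for triangles and quadrilaterals}\label{ss-rel}
Stripes record which of two thresholds was reached first. The next set records which was reached last, like the relay in the Preisach model of hysteresis \cite{BS}.

\begin{Prop}\label{relay}
Let $K$ be a triangle or a quadrilateral, let $t_0\in\R$, and let $\alpha<\alpha'\leq\theta\leq\beta'<\beta$. There are a closed set $A$ and a point $z$ such that for every schedule $\xi$ from $t_0$ to $\theta$:
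\begin{enumerate}
\item[\textbf{(a)}] if some entry equals $\beta$ and all later entries are $\geq\alpha'$, then $z\in\cS_\xi A$;
\item[\textbf{(b)}] if some entry equals $\alpha$ and all later entries are $\leq\beta'$, then $z\notin\cS_\xi A$.
\end{enumerate}
\end{Prop}

\begin{proof}
Write the cone $\Lambda=\{(t,x)\mid t\geq0,\ x\in tK\}\subset\R^3$ as $\bigcap_i\{\lambda_i\geq0\}$, where the linear forms $\lambda_i$ correspond to the sides of $K$ in cyclic order. For $U\subset\R^3$ put $U(t)=\{x\mid(t,x)\in U\}$.

Let $v$ be the common vertex of the sides $i$ and $i+1$. A wedge $\{\lambda_i\geq c,\ \lambda_{i+1}\geq c'\}$ is stable under adding $\Lambda$, and a wedge $\{\lambda_i<c,\ \lambda_{i+1}<c'\}$ is stable under subtracting $\Lambda$. Both are invariant under translations along $\R(1,v)$. Hence \eqref{fam} holds on $J=\R$ whenever $U$ is a union of wedges of the first kind and $V$ is a union of wedges of the second kind.

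We claim that $U$ and $V$ can be chosen as disjoint finite unions with the following two properties.
\begin{itemize}
\item The set $G=\R^3\setminus(U\cup V)$ is bounded and convex, with nonempty interior.
\item The time coordinate attains its minimum and maximum over $\overline G$ at points $p$ and $q$ with $q-p\in\Lambda$.
\end{itemize}

For a triangle, $\lambda_1,\lambda_2,\lambda_3$ are coordinates on $\R^3$. With indices modulo $3$, put
$$U=\bigcup_i\{\lambda_i\geq0,\ \lambda_{i+1}\geq1\},\qquad V=\bigcup_i\{\lambda_i<1,\ \lambda_{i+1}<0\}.$$
These sets are disjoint. On $G$, $\lambda_{i+1}\geq1$ implies $\lambda_i<0$, and $\lambda_{i+1}<0$ implies $\lambda_i\geq1$. Since the cycle has odd length, neither can occur. So $G=[0,1)^3$ in these coordinates, and we take $p=(0,0,0)$, $q=(1,1,1)$.

For a quadrilateral, the four forms are linearly dependent. Evaluating a dependence on the four edges of $\Lambda$ shows that its coefficients alternate in sign. So we may assume that $\lambda_1+\lambda_3=\lambda_2+\lambda_4$. The map $\mu=(\lambda_1,\lambda_2,\lambda_3,\lambda_4-1)$ identifies $\R^3$ with the hyperplane $\mu_1-\mu_2+\mu_3-\mu_4=1$ in $\R^4$. The sets
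$$U=\{\mu_1,\mu_2\geq0\}\cup\{\mu_3,\mu_4\geq0\},\qquad V=\{\mu_2,\mu_3<0\}\cup\{\mu_4,\mu_1<0\}$$
are disjoint. Outside them, either $\mu_1,\mu_3\geq0>\mu_2,\mu_4$ or $\mu_2,\mu_4\geq0>\mu_1,\mu_3$. The second possibility contradicts the equation of the hyperplane. So $G=\{\mu_1,\mu_3\geq0>\mu_2,\mu_4\}$, and $\overline G$ is the tetrahedron with vertices $e_1,-e_2,e_3,-e_4$, where $e_i$ are the coordinate vectors of $\R^4$. The vector from either of $-e_2,-e_4$ to either of $e_1,e_3$ belongs to $\Lambda\setminus\{0\}$, so its time coordinate is positive. Thus we can take $p\in\{-e_2,-e_4\}$ and $q\in\{e_1,e_3\}$. This proves the claim.

After a positive homothety and a translation of $\R^3$, the times of $p$ and $q$ lie in $(\alpha,\alpha')$ and $(\beta',\beta)$, respectively. Then $G(\alpha)=G(\beta)=\emptyset$. Contracting $[p,q]$ slightly towards an interior point of $G$, we obtain an affine function $\gamma$ with $\dot\gamma\in K$ and $\gamma(t)\in G(t)$ for $t\in[\alpha',\beta']$. Put $A=U(t_0)$ and $z=\gamma(\theta)$. By \eqref{bar}, the set obtained at any entry $t$ contains $U(t)$ and misses $V(t)$.

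Since $\gamma(\alpha')\notin V(\alpha')$, we have $\gamma(\alpha')+(\beta-\alpha')K\subset V(\beta)^c=U(\beta)$. In case (a), apply the first line of \eqref{bar} from the entry $\beta$ onwards to the family $\gamma(\alpha')+(t-\alpha')K$, $t\geq\alpha'$. This gives $z\in\cS_\xi A$.

Since $\gamma(\beta')\notin U(\beta')$, we have $\gamma(\beta')-(\beta'-\alpha)K\subset U(\alpha)^c=V(\alpha)$. In case (b), apply the second line of \eqref{bar} from the entry $\alpha$ onwards to the family $\gamma(\beta')-(\beta'-t)K$, $t\leq\beta'$. This gives $z\notin\cS_\xi A$.
\end{proof}

\subsection{Bodies with at least five extreme points}\label{ss-five}
For all other bodies such a relay does not exist, as Theorem \ref{ineq}(b) shows. We therefore adapt the set to the schedule. At each turning time it, or its complement, will have a neck between two points, and each neck will produce the next one.

Let $C$ be $K$ or $-K$. A \emph{copy of $C$ of size} $a>0$ is a set $y+aC$. An \emph{edge} is a maximal nondegenerate segment in the boundary. A pair of distinct points $\sQ=\{Q,Q'\}$ is \emph{generic} if $[Q,Q']$ is not parallel to an edge of $K$. There are at most countably many edges, so generic pairs are dense. A \emph{proper chord} of a convex body is a segment whose ends lie on the boundary and whose midpoint is an interior point. A segment joining two boundary points is either a proper chord or a subset of the boundary.

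Once a horizontal direction is chosen, we write
\begin{equation}\label{coord}
C=\{(x,h)\mid h_-\leq h\leq h_+,\ \varphi(h)\leq x\leq\psi(h)\},\qquad\ell=\psi-\varphi.
\end{equation}
The functions $\varphi$ and $-\psi$ are continuous and convex. The horizontal proper chords are the sections at heights in $(h_-,h_+)$. If no edge is horizontal, then $\ell(h_\pm)=0$. For $h_-<h'<h''<h_+$, the segment from $(\varphi(h'),h')$ to $(\varphi(h''),h'')$ is a proper chord exactly when $\varphi$ is not affine on $[h',h'']$. The same holds for $\psi$.

\begin{Def}
A pair $\sQ=\{Q,Q'\}$ \emph{pinches} a compact set $Y$ with respect to $(C,a)$ if:
\begin{enumerate}
\item[(P1)] every point of $Y$ is interior to a copy of $C$ of size less than $a$ that has $[Q,Q']$ as a proper chord;
\item[(P2)] $aC$ has two distinct proper chords, parallel to $[Q,Q']$ and longer than it, such that the other two sides of the trapezoid they span are also proper chords.
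\end{enumerate}
\end{Def}

Condition (P1) implies $Y\cap\sQ=\emptyset$. Both conditions remain true when $a$ increases. We need two further observations.

\emph{Stability.} Each of (P1), (P2) is preserved by small perturbations of $\sQ$. Indeed, turn the line of a proper chord slightly about the midpoint of the chord. The new chord is proper and has nearby ends. This proves the claim for (P2). It also shows that a copy with the proper chord $[Q,Q']$ is close to a copy having the perturbed segment as a proper chord. Finitely many copies suffice in (P1), so the claim follows from the compactness of $Y$.

\emph{Stretching.} Suppose that $[Q,Q']$ is a proper chord of a copy $N$ of size less than $a$. Dilate $\sQ$ and $N$ about the midpoint of $[Q,Q']$ with a ratio slightly larger than $1$. The new copy contains $N$ in its interior. So the stretched pair satisfies (P1) with $Y=N$.

The following lemma passes from one neck to the preceding one. Its first part is a form of the classical fact that homothetic planar convex bodies intersect like discs. A covering of a disc by two larger discs also appears in the proof of \cite[Prop.~3.3]{GGLS}.

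\begin{Lem}\label{pull}
Let $0<a<a^+$, and let a generic pair $\sQ$ pinch $Y$ with respect to $(C,a)$. Then there is a generic pair $\sP$ such that $Y\subset\sP+aC$ and $\sP$ pinches $\sQ-aC$ with respect to $(-C,a^+)$.
\end{Lem}

\begin{proof}
We may assume that $Q=(0,0)$ and $Q'=(\lambda,0)$ with $\lambda>0$. In \eqref{coord} we have $\ell(h_\pm)=0$ by genericity and $\max\ell>\lambda/a$ by (P2). Hence $\{\ell>\lambda/a\}=(h_1,h_2)$, where $h_-<h_1<h_2<h_+$ and $\ell(h_i)=\lambda/a$. For $i=1,2$ put
$$c_i=(\varphi(h_i),h_i),\quad c_i'=(\psi(h_i),h_i),\quad P_i=Q-ac_i=Q'-ac_i',\quad N_i=P_i+aC.$$
We first show that
\begin{equation}\label{cover}
Y\subset\inte N_1\cup\inte N_2.
\end{equation}
Let $N$ be a copy of size $b<a$ with the proper chord $[Q,Q']$. Then $N=b\,(C-(\varphi(h),h))$ with $\ell(h)=\lambda/b$, so $h_1<h<h_2$. A point $(x,y)$ with $y>0$ belongs to $N$ if and only if $h+y/b\leq h_+$ and
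$$y\,\frac{\varphi(h+y/b)-\varphi(h)}{y/b}\;\leq\;x\;\leq\;\lambda+y\,\frac{\psi(h+y/b)-\psi(h)}{y/b}.$$
The same description holds for $N_1$, with $(h_1,a)$ in place of $(h,b)$. Since $h_1<h$ and $h_1+y/a<h+y/b$, this replacement does not increase the difference quotient of $\varphi$ and does not decrease that of $\psi$. So $N\cap\{y>0\}\subset N_1$. Symmetrically, $N\cap\{y<0\}\subset N_2$. The interior points of $N$ on the axis form the open segment $(Q,Q')$, which lies in $\inte N_1$. Now (P1) gives \eqref{cover}.

The two parallel chords in (P2), divided by $a$, have heights in $(h_1,h_2)$. Hence neither $\varphi$ nor $\psi$ is affine on $[h_1,h_2]$. It follows that all four sides of the parallelogram $c_1c_2c_2'c_1'$ are proper chords of $C$. Multiplying this parallelogram by $-a^+$, we see that $\{P_1,P_2\}$ satisfies (P2) for $(-C,a^+)$. Moreover,
$$[P_1,P_2]=Q-a[c_1,c_2]=Q'-a[c_1',c_2']$$
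is a proper chord of both $Q-aC$ and $Q'-aC$. These are copies of $-C$ of size $a<a^+$. So a slight stretching of $\{P_1,P_2\}$ pinches $\sQ-aC$ with respect to $(-C,a^+)$. By stability, so does a nearby generic pair $\sP$. If both changes are small enough, \eqref{cover} and compactness give $Y\subset\sP+aC$.
\end{proof}

The last neck must detect a prescribed size. This is where we use five extreme points.

\begin{Lem}\label{trap}
Let $K$ have at least five extreme points, and let $0<\varepsilon<\rho'<\rho$. There are copies $Z\subset Y$ of $K$, of sizes $\varepsilon$ and $\rho'$, and a generic pair $\sQ$ that pinches $Y$ with respect to $(K,\rho)$ and meets every copy of $K$ of size $\rho$ containing $Z$.
\end{Lem}

\begin{proof}
Say that $d$ \emph{points inward} at $v\in K$ if $v+sd\in\inte K$ for small $s>0$. We write $\ri$ for the relative interior. We first find a set $e$, which is an edge or a single boundary point lying on no edge, a point $q\in\ri e$, and an extreme point $q'$, such that $d=q'-q$ points inward at every point of $e$.

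Suppose that the interior angles at the ends of some edge $e$ have sum greater than $\pi$. Let $\Omega\supset K$ be the intersection of the two tangent cones with vertices at these ends. The directions pointing inward at both ends form a nonempty open cone $\Gamma$, and $\inte\Omega=\ri e+\Gamma$. The boundary of $\Omega$ consists of $e$ and two rays, so it contains at most four extreme points of $K$. Thus some extreme point has the form $q'=q+d$ with $q\in\ri e$ and $d\in\Gamma$. By convexity, $d$ points inward on all of $e$.

Otherwise, the exterior angles at the ends of every edge have sum at least $\pi$. All exterior angles add up to at most $2\pi$, and each corner is an end of at most two edges. So there are at most four edges. They do not cover $\partial K$, because $K$ has at least five extreme points. Choose distinct $q,q'$ in the uncovered part, which is relatively open, and put $e=\{q\}$. Then $q'$ is extreme and $[q,q']$ is a proper chord, as required.

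Use \eqref{coord} for $C=K$, with $d$ pointing to the right. Then $e=\{(\varphi(h),h)\mid h_1\leq h\leq h_2\}$ with $h_-<h_1\leq h_2<h_+$, and $q'=(\psi(h_0),h_0)$ for some $h_0\in[h_1,h_2]$. Let $m=\min_{[h_1,h_2]}\ell$ and fix $b\in(\rho',\rho)$. By continuity there is $Q\in\ri e$ whose height $h^*$ satisfies
$$\lambda:=b\,\ell(h^*)<\rho m.$$
The lemma is unaffected by translating $K$, so we assume that $Q=0$. Put $Q'=(\lambda,0)$, $Z=\varepsilon K$ and $Y=\rho'K$. Then $Z\subset Y\subset bK$, and $[Q,Q']$ is a proper chord of $bK$.

For small $\eta>0$, the sections of $K$ at heights $h_1-\eta$ and $h_2+\eta$ are proper chords longer than $\lambda/\rho$. Between these heights $\varphi$ is not affine, by the choice of $e$. Nor is $\psi$, because $q'$ is extreme. Thus $\{Q,Q'\}$ satisfies (P2) for $(K,\rho)$.

Let $N=y+\rho K$ contain $Z$. Comparing support functions gives $0\in y+(\rho-\varepsilon)K$. So $N=\rho(K-v')$, where $v'=(1-\varepsilon/\rho)v$ and $v\in K$. If $v'\in\inte K$, then $Q\in\inte N$. Otherwise $[0,v]\subset\partial K$, and hence $v'\in e$. The horizontal section of $K$ starting at $v'$ is then a proper chord of length at least $m>\lambda/\rho$, so $Q'\in\inte N$. The copies $N$ form a compact family. Therefore every pair close enough to $\{Q,Q'\}$ meets all of them. It remains to stretch $\{Q,Q'\}$ slightly and then perturb it to a generic pair.
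\end{proof}

\begin{Prop}\label{neck}
Let $K$ have at least five extreme points. Let $\kappa=(t_0,\dots,t_r)$, $r\geq1$, have alternating steps of lengths $a_1>\dots>a_r$, and let $t_{r-1}\leq\alpha<\alpha'<\beta'<t_r$. Then there is a compact set $A$ such that
$$\cS_{(\kappa,\alpha',\beta')}A\not\subset\cS_{(\kappa,\alpha,\beta')}A.$$
\end{Prop}

\begin{proof}
Put $\rho=t_r-\alpha\leq a_r$, $\rho'=t_r-\alpha'$ and $\varepsilon=t_r-\beta'$. Take $Z=z+\varepsilon K$, $Y$ and $\sQ$ from Lemma \ref{trap}. Let $C_j=(-1)^{r-j}K$, $a_0=2a_1$, $Y_r=Y$ and $\sP_r=\sQ$. Applying Lemma \ref{pull} for $j=r,\dots,1$, we obtain generic pairs $\sP_{j-1}$ and compact sets $Y_{j-1}$ such that
\begin{equation}\label{chain}
Y_j\subset\sP_{j-1}+a_jC_j,\qquad Y_{j-1}=\sP_j-a_jC_j,
\end{equation}
and $\sP_{j-1}$ pinches $Y_{j-1}$ with respect to $(C_{j-1},a_{j-1})$. In particular, $\sP_0\cap Y_0=\emptyset$.

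Let $A=Y_0$ if $r$ is even and $A=\sP_0$ if $r$ is odd. Let $X_j$ be the set $\cS_{(t_0,\dots,t_j)}A$ if $r-j$ is even, and its complement if $r-j$ is odd. The $j$-th step is forward exactly when $r-j$ is even, so in both cases
$$X_j=X_{j-1}^c+a_jC_j.$$
We claim that $Y_j\subset X_j$ and $\sP_j\cap X_j=\emptyset$ for all $j$. This is true for $j=0$. If it is true for $j-1$, then \eqref{chain} gives $Y_j\subset X_{j-1}^c+a_jC_j=X_j$. It also gives $\sP_j-a_jC_j\subset X_{j-1}$, which means that $\sP_j\cap X_j=\emptyset$.

Thus $X=\cS_\kappa A$ contains $Y$ and misses $\sQ$. For $b\geq\varepsilon$, the point $z$ belongs to $D_{b-\varepsilon}E_bX$ exactly when some copy of $K$ of size $b$ contains $Z$ and is contained in $X$. For $b=\rho'$ the copy $Y$ qualifies. For $b=\rho$ none does, since each copy containing $Z$ meets $\sQ$. The two sets in the statement are $D_{\rho'-\varepsilon}E_{\rho'}X$ and $D_{\rho-\varepsilon}E_\rho X$.
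\end{proof}

\subsection{Separation of reduced schedules}\label{ss-end}

\begin{proof}[Proof of Theorem \ref{main}]
Choose a linear map $\Pi:\R^n\to\R^2$ of norm at most $1$ such that $K=\Pi K(x_0)$ is a convex body. It suffices to find a closed set $A\subset\R^2$ with $\cS_\xi A\neq\cS_\zeta A$. Indeed, by \eqref{sym}, the operators $S_\xi^{K(x_0)}$ and $S_\zeta^{K(x_0)}$ then differ on the function $\min\{1,\dist(\Pi\,\cdot,A)\}$. Proposition \ref{blow} gives the assertion for small $\tau$. If $H$ does not depend on $x$, the scaling $u\mapsto c\,u(t/c,x/c)$, $c>0$, preserves forward and backward solutions, so the assertion extends to all $\tau$. The last sentence of the theorem then follows from the reduction in Section \ref{s-abs}.

Suppose that $\cS_\xi=\cS_\zeta$ on closed sets. By Subsection \ref{ss-str}, the schedules have the same last entry $\theta$. Let $(t_0,\dots,t_r)$ be their longest common initial part, with step lengths $a_1,\dots,a_r$. We may exchange $\xi$ and $\zeta$. By \eqref{sym} and \eqref{sets}, we may also replace $(K,\xi,\zeta)$ by $(-K,-\xi,-\zeta)$. So we can assume that
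$$\xi=(t_0,\dots,t_r,\alpha,\dots),\qquad\alpha<t_r=:\beta,$$
and that $\zeta$ either ends at $t_r$ or has a next entry $\alpha'>\alpha$.

\emph{Case 1: $r=0$ or $\alpha<t_{r-1}$.} By \eqref{unim}, the first $r+1$ steps of $\xi$ have increasing lengths, so $t_0,\dots,t_r\in(\alpha,\beta]$. We claim that $\zeta$ either stays in $(\alpha,\beta]$ or first leaves it upwards. This is clear if $\zeta$ ends at $t_r$ or if $\alpha'>\beta$. Let $\alpha'<\beta$. The entry after $\alpha'$, if there is one, either exceeds $\beta$ or lies in $(\alpha',\beta]$. In the latter case all remaining entries lie in $(\alpha',\beta]$ by \eqref{nest}. This proves the claim.

Apply Lemma \ref{stripes} with thresholds slightly larger than $\alpha$ and $\beta$, respectively. We obtain $\cS_\xi A=\emptyset\neq\cS_\zeta A$, a contradiction.

\emph{Case 2: $r\geq1$ and $\alpha\geq t_{r-1}$.} By \eqref{nest}, all entries of $\xi$ after $t_r$ lie in $[\alpha,\beta)$. Thus $\theta<\beta$, and $\zeta$ does not end at $t_r$. Its steps alternate, so $\alpha<\alpha'<\beta$. By \eqref{nest} again, all entries of $\zeta$ after $t_r$ lie in $[\alpha',\beta)$. Choose $\beta'<\beta$ larger than all entries after $t_r$ in both schedules.

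If $K$ is a triangle or a quadrilateral, Proposition \ref{relay} gives a point of $\cS_\zeta A\setminus\cS_\xi A$, a contradiction.

Otherwise $K$ has at least five extreme points. Append $\beta'$ to both schedules. Their operators remain equal, and Lemma \ref{mono}(b) gives
$$\cS_{(t_0,\dots,t_r,\alpha,\beta')}=\cS_{(t_0,\dots,t_r,\alpha',\beta')}.$$
Let $j$ be the last index with $a_j=\max\{a_1,\dots,a_r\}$. By \eqref{unim}, $a_1\leq\dots\leq a_j$ and $a_j>\dots>a_r$. In particular, $t_0,\dots,t_j$ lie between $t_{j-1}$ and $t_j$. Put $t_{j-1}$ in front of both schedules and use Lemma \ref{mono}(b) once more. We get $\cS_{(\kappa,\alpha,\beta')}=\cS_{(\kappa,\alpha',\beta')}$ with $\kappa=(t_{j-1},t_j,\dots,t_r)$. This contradicts Proposition \ref{neck}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency in (a) follows from \eqref{semi} and \eqref{rec}. Conversely, let $B_TF_TS_\xi=S_\xi$. By Theorem \ref{main}, $\xi$ has the same reduced form as $(\xi,t_k+T,t_k)$. Reduction keeps the direction of the last step and does not shorten it, which proves (a).

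If (b) failed, we would have $B_{T/2}F_TS_\xi g=F_{T/2}S_\xi g$ for all bounded Lipschitz $g$. The reduced schedule on the left ends with a backward step, and the one on the right ends with a forward step. This contradicts Theorem \ref{main}.
\end{proof}

\section{Is every valid inequality formal?}\label{s-ineq}

\noindent We now prove Theorem \ref{ineq}. Throughout, $K\subset\R^2$ is a convex body.

\subsection{Triangles and quadrilaterals}
Here stripes and relays detect all the obstructions in Proposition \ref{obs}.

\begin{proof}[Proof of Theorem \ref{ineq}(a)]
Let $\xi=(s_0,\dots,s_k)$ and $\zeta=(t_0,\dots,t_l)$, and suppose that $S_\xi\leq S_\zeta$ is not formal. By \eqref{sets}, we need a closed set $A$ with $\cS_\zeta A\not\subset\cS_\xi A$. In the cases (O1) and (O2) we use Lemma \ref{stripes}, with $\alpha,\beta$ different from all entries.

If $\max t_j>\max s_i$, take $\beta$ between these numbers and $\alpha$ below all entries. Then $\cS_\zeta A=\R^2\neq\cS_\xi A$. If $\min s_i<\min t_j$, take $\alpha$ between these numbers and $\beta$ above all entries. Then $\cS_\xi A=\emptyset\neq\cS_\zeta A$. In case (O2), take
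$$s_i<\alpha<\min\{t_0,\dots,t_j\},\qquad\max\{s_0,\dots,s_i\}<\beta<t_j.$$
Then $\cS_\xi A=\emptyset$ and $\cS_\zeta A=\R^2$. In case (O3), apply Proposition \ref{relay} with
$$\alpha=s_i,\quad\alpha'=\min\{t_j,\dots,t_l\},\quad\theta=s_k,\quad\beta'=\max\{s_i,\dots,s_k\},\quad\beta=t_j.$$
It gives $z\in\cS_\zeta A\setminus\cS_\xi A$.
\end{proof}

\begin{Rem}
By \eqref{sym}, Proposition \ref{blow} and scaling, the conclusion of Theorem \ref{ineq}(a) holds for every $H=H(p)$ satisfying \eqref{A} whose velocity set has a triangle or a quadrilateral as a linear image. Examples are $\sum_i|p_i|$ and $\max_i|p_i|$ for $n\geq2$.
\end{Rem}

\subsection{All other convex bodies}
The inequality \eqref{extra} reads $S_\xi\leq S_\zeta$ with
$$\xi=(0,R,-2,1,0),\qquad\zeta=(0,-R,2,-1,0).$$
These schedules satisfy (O3) with $i=j=2$. By the preceding proof, \eqref{extra} fails for triangles, so it is not formal.

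To prove it for the other bodies, we separate the relevant parts of two sets by a graph and apply Proposition \ref{oned}. This insertion is in the spirit of Ilmanen's lemma (see \cite{Be}). The next lemma supplies the direction in which the graph is taken. We write $\R_+=[0,\infty)$.

\begin{Lem}\label{dir}
Let $K$ have at least five extreme points. There is $\eta>0$ with the following property. If $X,Y$ are nonempty subsets of the $\eta$-neighbourhood of $K$ and $\frac12(X+Y)$ misses $K$, then $\frac12(X+Y)$ misses $K+\R_+d$ for some $d\neq0$.
\end{Lem}

\begin{proof}
The set $O_d=\inte K-\R_+d$ is open, and by convexity
\begin{equation}\label{Od}
O_d\cap(K+\R_+d)\subset K.
\end{equation}
Suppose that $X_m,Y_m$ are counterexamples for $\eta=1/m$. Along a subsequence, their closures converge in the Hausdorff metric to nonempty compact sets $X,Y\subset K$. The set $\frac12(X+Y)$ misses $\inte K$. Hence $[x,y]\subset\partial K$ for all $x\in X$ and $y\in Y$.

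Suppose first that one of the limit sets is a single point, say $Y=\{y\}$. Take $d$ with $y+d\in\inte K$. Then $\frac12(X+Y)\subset O_d$, and so $\frac12(X_m+Y_m)\subset O_d$ for large $m$. By \eqref{Od}, these sets are not counterexamples.

So both $X$ and $Y$ have at least two points. Suppose that two points $x,x'\in X$ span a proper chord. For each $y\in Y$, the broken line $[x,y]\cup[y,x']$ is then one of the two arcs of $\partial K$ from $x$ to $x'$, and $y$ is its corner. Two different points of $Y$ give both arcs, so $K$ would have at most four extreme points. The same argument applies with $X$ and $Y$ exchanged. Thus any two points of $X\cup Y$ are joined by a segment in $\partial K$. Since $K$ is not a triangle, these points are collinear and lie in one edge $e=[v_1,v_2]$.

Let $f$ be an affine function that vanishes on $e$ and is positive on $\inte K$. Choose $d_i$ pointing inward at $v_i$, and disjoint open discs $N_i\subset O_{d_i}$ centred at $v_i$. Call $(x,y)\in X_m\times Y_m$ \emph{critical} if $f(x)+f(y)\geq0$.

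For large $m$, every critical pair lies in $N_1\times N_1$ or in $N_2\times N_2$. Otherwise a subsequence of critical pairs would converge to a pair in $e\times e$ with midpoint in $\ri e$. Near that midpoint $K$ coincides with $\{f\geq0\}$, so $\frac12(X_m+Y_m)$ would meet $K$.

For such $m$, there cannot be critical pairs $(x_1,y_1)\in N_1\times N_1$ and $(x_2,y_2)\in N_2\times N_2$ at the same time, because one of $(x_1,y_2)$, $(x_2,y_1)$ would be critical too. So, for a single index $i$, the midpoints of all critical pairs lie in $N_i$. They are outside $K+\R_+d_i$ by \eqref{Od}. At the other midpoints $f<0$, whereas $f\geq0$ on $K+\R_+d_i$. Hence $X_m,Y_m$ is not a counterexample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ineq}(b)]
Let $R>\max\{2,\,6\eta^{-1}\max_{v\in K}|v|\}$, with $\eta$ from Lemma \ref{dir}, and suppose that \eqref{extra} fails. By \eqref{sets} and a translation, there is a closed set $A$ with
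$$0\in D_1E_3D_{R+2}E_RA,\qquad0\notin E_1D_3E_{R+2}D_RA.$$
This means that there are $P\in-K$ and $Q\in K$ such that
$$P+3K\subset E_RA+(R+2)K,\qquad Q-3K\subset(D_RA)^c-(R+2)K.$$
Let $\mathcal P$ be the compact set of all $p\in E_RA$ for which $p+(R+2)K$ meets $P+3K$. Since $(D_RA)^c$ is open, the open sets $q-(R+2)\inte K$, $q\in(D_RA)^c$, cover $Q-3K$. Let $\mathcal Q$ be the set of points $q$ in a minimal finite subcover. Then
\begin{equation}\label{PQ}
P+3K\subset\mathcal P+(R+2)K,\qquad Q-3K\subset\mathcal Q-(R+2)K.
\end{equation}
Moreover, $\mathcal P\subset P+3K-2K-RK$ and $\mathcal Q\subset Q-3K+2K+RK$. So $-\mathcal P/R$ and $\mathcal Q/R$ lie in the $\eta$-neighbourhood of $K$. We also have $\mathcal P+2RK\subset D_RA$, and this set misses $\mathcal Q$. By Lemma \ref{dir}, $\mathcal Q$ misses $\mathcal P+2RK+\R_+d$ for some $d\neq0$. Hence the compact sets
$$\mathcal P'=\mathcal P+(R+2)K,\qquad\mathcal Q'=\mathcal Q-(R-2)K$$
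satisfy $\mathcal Q'\cap(\mathcal P'+\R_+d)=\emptyset$.

Choose coordinates with $d=(0,1)$ and put $g(x)=\min\{y'+c|x-x'|\mid(x',y')\in\mathcal P'\}$. Then $\mathcal P'\subset\epi g$. By compactness, $\mathcal Q'\cap\epi g=\emptyset$ if $c$ is large enough.

The set $K+\R_+d$ is the epigraph of a lower semicontinuous convex function $L$ with bounded domain. On epigraphs of continuous functions, $D_t$ and $E_t$ act by
$$f\mapsto\min_v\{f(\cdot-tv)+tL(v)\},\qquad f\mapsto\max_v\{f(\cdot+tv)-tL(v)\}.$$
These are the forward and backward operators of the convex Lipschitz Hamiltonian $L^*$ on the line. Proposition \ref{oned} therefore shows that the set $X=E_4(\epi g)$ satisfies
$$E_3D_4X=D_1X.$$

We have $\mathcal P+(R-2)K\subset X$, so \eqref{PQ} gives $P+3K\subset D_4X$. Thus $P\in E_3D_4X=D_1X$, and $Q\in P+2K\subset D_3X$. In other words, $Q-3K$ meets $X$. On the other hand, $Q-3K\subset\mathcal Q'-4K$ by \eqref{PQ}. The last set misses $X$, because $\mathcal Q'$ misses $\epi g$. This contradiction proves \eqref{extra}.
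\end{proof}

\begin{Rem}
The last proof needs both $n=2$ and the positive homogeneity of $H$ to arrive at a one-dimensional equation. We do not know which other Hamiltonians satisfy only formal inequalities, beyond those found in the preceding subsection.
\end{Rem}

\end{document}
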